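# On the Sharp Overlap Gap in Ising Mixed $p$-Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** At its first critical temperature, the Parisi measure of the Ising pure $p$-spin glass, $p\ge3$, acquires an atom at an overlap $q_1^p$ characterized by Zhou. We prove that this overlap is extremal among Ising mixed models without external field. For every mixture with no terms of degree below $p$, and at every positive temperature, the Parisi measure gives no mass to $(0,q_1^p)$. The constant cannot be increased. Outside the replica symmetric phase we also obtain sharp bounds on the atom at the origin. More generally, every positive support point $q$ of any zero-field mixture $\xi$ satisfies $q\xi'(q)/\xi(q)\le P(q)$, for an explicit function $P$ that is optimal at every $q$. For even mixtures with no terms of degree below $p\ge4$, we deduce that overlaps of near-ground states avoid compact subsets of $(0,q_1^p)$. The main tool is a sharp logarithmic Sobolev inequality for solutions of the Parisi PDE.

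## 1. Introduction and main results

The Parisi measure of a mean field spin glass records the overlaps that occur in equilibrium. For Ising spins it is defined through a nonlinear PDE, and its support is hard to locate away from the critical temperature. We show that a computation at the critical temperature constrains the support at all temperatures.

A *mixture* is a nonzero series $\xi(u)=\sum_{k\ge2}c_ku^k$ with $c_k\ge0$ and $\sum_k2^kc_k<\infty$. Its Hamiltonian is the centered Gaussian field on $\{-1,+1\}^N$ with
$$\mathbb E H_N(\sigma^1)H_N(\sigma^2)=N\xi(R_{1,2}),\qquad R_{1,2}=\frac1N\sum_{i\le N}\sigma_i^1\sigma_i^2 .$$
Throughout, there is no external field. The temperature is absorbed into $\xi$, so the pure $p$-spin model is $\xi(u)=\beta^2u^p$. We say that $\xi$ has *order at least $p$* if $c_k=0$ for all $k<p$.

The limiting free energy is the minimum of the Parisi functional $\mathcal P$ over probability measures on $[0,1]$ [14, 15]. The minimizer $\mu_\xi$ is unique [5] and is called the Parisi measure. Its support contains $0$ [4]. For even $\xi$, it is the limit of the averaged law of $|R_{1,2}|$ under the Gibbs measure [3]. The model is replica symmetric (RS) if $\mu_\xi=\delta_0$, and has $k$-step replica symmetry breaking ($k$RSB) if $\mu_\xi$ consists of $k+1$ atoms.

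Gardner [11] predicted the phase diagram of the pure models with $p\ge3$, and Chen [7] characterized their high temperature threshold $\beta_1^p$. Zhou [17] proved that they are 1RSB for $\beta$ slightly above $\beta_1^p$. The new atom is born at a point $q_1^p$, and $(\beta_1^p,q_1^p)$ solves an explicit pair of equations. Numerically, $q_1^3\approx0.81$ and $q_1^4\approx0.95$. The sequel [18] shows that for every $\beta>\beta_1^p$ the positive part of the support is a point or an interval.

Mixtures allow much more: they can be $k$RSB for every $k$ [2]. The origin is isolated in the support whenever $\xi''(0)<1$ [4], but the gap given by that argument shrinks to zero with the temperature. It is therefore natural to ask how far the first positive overlap can be pushed below $q_1^p$, by cooling or by adding higher interactions. Our first result says that it cannot be pushed below $q_1^p$ at all.

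**Theorem 1.** *Let $p\ge3$ and let $\xi$ have order at least $p$.*

1. *The support of $\mu_\xi$ is contained in $\{0\}\cup[q_1^p,1)$.*
2. *Suppose that $\mu_\xi\ne\delta_0$. Let $q$ be its smallest positive support point and let $m=\mu_\xi(\{0\})$. Then*
$$(\beta_1^p)^2(q_1^p)^p\le m^2\xi(q)\le\Xi(q)<2\log2,$$
*with $\Xi$ defined in (1) below. For the pure model and every $\beta>\beta_1^p$,*
$$\beta_1^p\,(q_1^p)^{p/2}\le\beta m\le\beta_1^p .$$

*The bound $q\ge q_1^p$ and the two non-strict bounds on $m^2\xi(q)$ become equalities for the pure model in the limit $\beta\downarrow\beta_1^p$.*

Part (1) is a case of a constraint on all support points of all mixtures. With $g$ a standard Gaussian variable, put
$$\psi(\tau)=\frac{\mathbb E[\tanh^2(\sqrt\tau g)\cosh(\sqrt\tau g)]}{\mathbb E\cosh(\sqrt\tau g)} .$$
This is an increasing bijection from $[0,\infty)$ to $[0,1)$. Define
$$\Psi(\tau)=\int_0^\tau\psi(s)\,ds,\qquad \Xi(q)=\int_0^q\psi^{-1}(u)\,du,\qquad P(q)=\frac{q\,\Xi'(q)}{\Xi(q)}.\tag{1}$$
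We call $d_\xi(q)=q\xi'(q)/\xi(q)$ the *effective degree* of $\xi$ at $q$. It does not depend on the temperature.

**Theorem 2.**

1. *For every mixture $\xi$ and every $q>0$ in the support of $\mu_\xi$, we have $d_\xi(q)\le P(q)$.*
2. *Let $q\in(0,1)$ and $p=\lfloor P(q)\rfloor$. There is a mixture $\xi=c_pu^p+c_{p+1}u^{p+1}$ with $d_\xi(q)=P(q)$ such that $\beta^2\xi$ is RS exactly when $\beta\le1$, and all positive support points of $\mu_{\beta^2\xi}$ converge to $q$ as $\beta\downarrow1$.*

Thus $P$ is the smallest continuous function for which part (1) holds. Part (2) also shows that every number in $(0,1)$ is the overlap jump at the first transition of some Ising model.

Because the estimates are uniform in the temperature, they pass to the energy landscape.

**Corollary 3.** *Let $\xi$ be an even mixture of order at least $p\ge4$, and let $\epsilon>0$. There is $\eta>0$ such that, for large $N$, the following holds with probability at least $1-e^{-\eta N}$. Any two configurations with $H_N(\sigma^1),H_N(\sigma^2)\ge\max H_N-\eta N$ satisfy*
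$$|R_{1,2}|\notin[\epsilon,\;q_1^p-\epsilon].$$

For even pure models with $p\ge4$, Chen, Gamarnik, Panchenko and Rahman [8] proved such an overlap gap on an unspecified interval. Gamarnik, Jagannath and Kızıldağ [10] treat large $p$. We do not claim that the interval in Corollary 3 is optimal.

Section 2 relates $P$ to the equations of [17] and outlines the argument. Section 3 collects known facts about the Parisi measure. Section 4 contains the proofs, with the auxiliary lemmas proved last.

## 2. The first critical point as an extremal point

### 2.1. Characterization of $q_1^p$

The functions $\Psi$ and $\Xi$ are Legendre conjugates:
$$\tau u\le\Psi(\tau)+\Xi(u),\quad\text{with equality when }u=\psi(\tau).\tag{2}$$
Gaussian integration by parts gives
$$\Psi(\tau)=2\,\frac{\mathbb E[\cosh(\sqrt\tau g)\log\cosh(\sqrt\tau g)]}{\mathbb E\cosh(\sqrt\tau g)}-\tau=2\,\mathbb E\log\cosh(\tau+\sqrt\tau g)-\tau.$$
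Hence $\Xi(1)=\lim_{\tau\to\infty}(\tau-\Psi(\tau))=2\log2$.

Write $\theta(u)=u\xi'(u)-\xi(u)$. In this notation, the equations defining $(\beta_1^p,q_1^p)$ in [17] are
$$\psi(\xi'(q))=q,\qquad \Psi(\xi'(q))=\theta(q),\qquad \xi(u)=\beta^2u^p.$$
By (2), they say that $\xi$ is tangent to $\Xi$ at $q$. Therefore
$$P(q_1^p)=p,\qquad \Xi(q_1^p)=(\beta_1^p)^2(q_1^p)^p.\tag{3}$$

We need two properties of these explicit functions. Both are proved in Section 4.5.

**Lemma 4.** *The function $P$ increases strictly from $2$ to $\infty$ on $(0,1)$, and*
$$\frac{\Psi(\tau)}{\tau\psi(\tau)}=1-\frac1{P(\psi(\tau))}.$$

**Lemma 5.** *For every integer $p\ge2$, the function $\Xi(u)/u^p$ is strictly convex on $(0,1)$.*

### 2.2. Proof ideas

We use the variance $s=\xi'(u)$ as the time variable. The self-consistency function $\Gamma(s)$ of a measure then depends on $\xi$ only through a nondecreasing profile, and it equals $\psi(s)$ for $\delta_0$. At a support point $q$, optimality prescribes both the value of $\Gamma$ at $t=\xi'(q)$ and its average over $[0,t]$. These are $q$ and $q(1-1/d_\xi(q))$. We show that $\psi$ has the largest average among all self-consistency functions with a given final value.

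When the profile is constant on $[0,t)$, the average is a multiple of a relative entropy and the final value is a multiple of a Fisher information. The comparison then follows from a sharpened Gaussian logarithmic Sobolev inequality whose extremizer is $\cosh$. The improvements in [1, 9] assume log-concavity or a Poincaré inequality. Ours uses the shape of solutions of the Parisi PDE instead.

Both the constant case and the general case are proved by deformation. We raise the lowest step of the profile and shorten it at the same time. Total positivity determines the sign of the resulting variation.

**Remark (Comparison with the SK model).** For $\xi=\beta^2u^2$ we have $d_\xi\equiv2<P$, so Theorem 2 excludes no overlap. This agrees with the interval support proved by Lopatto [13].

## 3. Characterization of the Parisi measure

A *profile* is a nondecreasing right-continuous function $\alpha:[0,L]\to[0,1]$ with $\alpha(L)=1$. It is a *step profile* if it takes finitely many values and $\alpha(0)>0$. Let $\Phi$ solve the Parisi PDE
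$$\Phi_s+\tfrac12\big(\Phi_{xx}+\alpha(s)\Phi_x^2\big)=0,\qquad\Phi(L,x)=\log\cosh x.$$
Set $M=\Phi_x$ and $C=\Phi_{xx}$. With $B$ a Brownian motion, let
$$dX_s=\alpha(s)M(s,X_s)\,ds+dB_s,\qquad X_0=0,$$
and define
$$\Gamma(s)=\mathbb E\,M(s,X_s)^2,\qquad K(t)=\int_0^t\Gamma(s)\,ds .$$

We use the following standard facts [4, 5]; see also [13, Section 2].

* The function $\Phi$ is even in $x$, and $\Phi-\log\cosh x$ is bounded. Its $x$-derivatives of positive order are bounded and jointly continuous. Moreover, $|M|<1$ and $0<C\le1$.
* The process $M(s,X_s)$ is a martingale, and $\Gamma'(s)=\mathbb E\,C(s,X_s)^2$.
* If profiles converge in $L^1[0,L]$, the functions $\Gamma$ converge uniformly.
* Let $S_bf(x)=\mathbb Ef(x+\sqrt b\,g)$. If $\alpha=m>0$ on $[s,s+b)$, then $e^{m\Phi(s,\cdot)}=S_be^{m\Phi(s+b,\cdot)}$. The transition density of $X$ across this interval is
$$(2\pi b)^{-1/2}e^{-(y-x)^2/2b}\,e^{m\Phi(s+b,y)-m\Phi(s,x)}.\tag{4}$$

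For $\alpha\equiv1$ we have $M=\tanh x$ and $\Gamma=\psi$. In particular,
$$\psi'(\tau)=e^{-\tau/2}\,\mathbb E\cosh^{-3}(\sqrt\tau g).\tag{5}$$

A mixture $\xi$ and a probability measure $\mu$ determine a profile through $L=\xi'(1)$ and $\alpha(\xi'(u))=\mu([0,u])$. The Parisi functional is
$$\mathcal P(\mu)=\log2+\Phi(0,0)-\frac12\int_0^1u\xi''(u)\mu([0,u])\,du.$$
Put
$$f_\mu(u)=\frac12\int_0^u\xi''(v)\big(\Gamma(\xi'(v))-v\big)\,dv=\frac12\big[K(\xi'(u))-\theta(u)\big].$$
The optimality criterion, in the form of [17, Theorem 3], is
$$\mu=\mu_\xi\iff f_\mu\le0\text{ on }[0,1]\text{ and }f_\mu=0\text{ on }\operatorname{supp}\mu.\tag{6}$$

Since $\Gamma<1$, we have $f_\mu'(1)<0$, so $1\notin\operatorname{supp}\mu_\xi$. Every positive support point $q$ is thus an interior maximum of $f_{\mu_\xi}$. With $t=\xi'(q)$, this gives
$$\Gamma(t)=q,\qquad K(t)=\theta(q)=tq\Big(1-\frac1{d_\xi(q)}\Big).\tag{7}$$
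Finally, $\beta\mapsto\mu_{\beta^2\xi}$ is weakly continuous, because $\mathcal P$ is jointly continuous in $(\beta,\mu)$ and has a unique minimizer.

## 4. Proof of the main results

The proofs rest on two statements about arbitrary profiles, established in Sections 4.3 and 4.4. Let
$$\Theta(q)=q\big(1-1/P(q)\big).$$
By Lemma 4, this function is increasing.

**Theorem 6.** *For every profile and every $t\in(0,L]$, we have $K(t)\le t\,\Theta(\Gamma(t))$.*

**Proposition 7.** *Suppose that $\alpha=m>0$ on $[0,t)$, and define $\tau$ by $\Psi(\tau)=m^2K(t)$. Then*

1. *$m^2t\,\Gamma(t)\ge\tau\psi(\tau)$;*
2. *$m^2K(s)\ge\Psi(m^2s)$ for $0\le s\le t$.*

All three inequalities are equalities for $\alpha\equiv1$.

### 4.1. Proof of Theorems 1 and 2

We first record a consequence of Proposition 7(2). Suppose that the profile of $\mu_\xi$ equals $m>0$ on $[0,s)$, where $s=\xi'(u)$. By (6) and (2),
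$$m^2\xi(u)=m^2\big(su-\theta(u)\big)\le m^2su-m^2K(s)\le m^2su-\Psi(m^2s)\le\Xi(u).\tag{8}$$

In particular, an RS model satisfies $\xi\le\Xi$ on $[0,1]$. Conversely, suppose that $\xi\le\Xi$. For $s=\xi'(u)$, the convexity of $\xi$ gives
$$\Psi(s)=s\psi(s)-\Xi(\psi(s))\le s\psi(s)-\xi(\psi(s))\le\theta(u).$$
So $f_{\delta_0}\le0$. The known RS criterion can therefore be written as
$$\mu_\xi=\delta_0\iff\xi\le\Xi\text{ on }[0,1].\tag{9}$$

**Proof of Theorem 2.** Part (1) follows by inserting (7) into Theorem 6.

For part (2), let $c_p+c_{p+1}u$ be the tangent line to $\Xi(u)/u^p$ at $q$. Its coefficients are
$$c_p=\big(p+1-P(q)\big)\frac{\Xi(q)}{q^p}>0,\qquad c_{p+1}=\big(P(q)-p\big)\frac{\Xi(q)}{q^{p+1}}\ge0.$$
Hence $\xi=c_pu^p+c_{p+1}u^{p+1}$ is a mixture tangent to $\Xi$ at $q$, and $d_\xi(q)=P(q)$. By Lemma 5, $\xi<\Xi$ on $(0,1]\setminus\{q\}$. By (9), $\beta^2\xi$ is RS exactly when $\beta\le1$.

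We also have $\xi''(0)<1$. This is clear for $p\ge3$. For $p=2$, Lemma 5 gives $c_2<\lim_{u\downarrow0}\Xi(u)/u^2=1/2$.

Let $\beta_n\downarrow1$, and let $u_n>0$ be support points of $\mu_{\beta_n^2\xi}$ with $u_n\to u$. Since $\Gamma'\le1$, (7) gives $u_n\le\beta_n^2\xi'(u_n)$. Together with $\xi''(0)<1$, this shows that $u>0$.

The measures converge to $\delta_0$. Extend their profiles by the value $1$ to a common interval, which does not change $\Gamma$ on the original intervals. The functions $\Gamma$ then converge uniformly to $\psi$. Passing to the limit in (7) yields $\psi(\xi'(u))=u$ and $\Psi(\xi'(u))=\theta(u)$. By (2), $\xi(u)=\Xi(u)$, so $u=q$. ∎

**Proof of Theorem 1.** A mixture of order at least $p$ has $d_\xi\ge p$. By Theorem 2(1) and (3), every positive support point $q$ satisfies $P(q)\ge P(q_1^p)$. Lemma 4 gives part (1).

For part (2), the origin is an isolated support point, so $m>0$. The profile equals $m$ on $[0,t)$, where $t=\xi'(q)$. Take $\tau$ as in Proposition 7. By (7),
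$$1-\frac1p\le\frac{K(t)}{tq}\le\frac{\Psi(\tau)}{\tau\psi(\tau)}=1-\frac1{P(\psi(\tau))}.$$
Thus $\psi(\tau)\ge q_1^p$, and
$$m^2\xi(q)=m^2tq-m^2K(t)\ge\tau\psi(\tau)-\Psi(\tau)=\Xi(\psi(\tau))\ge\Xi(q_1^p).$$
By (3), this is the lower bound. The upper bound is (8) at $u=q$.

For the pure model, the lower bound on $\beta m$ follows from $q\le1$. The upper bound is (8) at $u=q_1^p$.

Finally, the mixture that Theorem 2(2) assigns to $q_1^p$ is $(\beta_1^p)^2u^p$. Hence $q\to q_1^p$ for the pure model as $\beta\downarrow\beta_1^p$, in agreement with [17, 18]. The two bounds on $m^2\xi(q)$ then have the same limit. ∎

### 4.2. Proof of the gap for near-ground states

As in [8], we use the two-dimensional Guerra–Talagrand bound [16, Section 15.7], [6]. We need only the case in which the Lagrange multiplier is zero and the two fields coincide up to overlap $w$ and are independent afterwards.

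Let $\xi$ be even, let $w>0$ be a possible value of $R_{1,2}$, and put $t=\xi'(w)$. For any probability measure $\mu$ and any $0<n\le\mu([0,w])$, the bound reads
$$\begin{aligned}F_N(w)&:=\frac1N\mathbb E\log\sum_{R_{1,2}=w}e^{H_N(\sigma^1)+H_N(\sigma^2)}\\&\le2\log2+\frac1n\log\mathbb Ee^{2n\Phi(t,\sqrt tg)}-2n\theta(w)-\int_w^1u\xi''(u)\mu([0,u])\,du.\end{aligned}\tag{10}$$

**Proof of Corollary 3.** By the symmetry $\sigma^2\mapsto-\sigma^2$, it suffices to consider overlaps $w\in[\epsilon,q_1^p-\epsilon]$. Take $\beta$ so large that $\beta^2\xi$ is not RS. In this proof, $\mu$, $m$, $\theta$, $\Phi$, $\mathcal P$ and $F_N$ refer to $\beta^2\xi$ and its Parisi measure, and $t=\beta^2\xi'(w)$. All constants depend only on $\xi$, $p$ and $\epsilon$.

By Theorem 1 and (8), the profile equals $m$ on $[0,t]$, and
$$\Xi(q_1^p)/\xi(1)\le\beta^2m^2\le\Xi(q_1^p)/\xi(q_1^p).\tag{11}$$

We first show that $f_\mu(w)\le-c\beta^2$ for a constant $c>0$. By Lemma 4 and compactness, there is $\delta\in(0,\epsilon)$ such that
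$$\Theta(w+\delta)\le(1-1/p)w-\delta\quad\text{for all }w\in[\epsilon,q_1^p-\epsilon].$$
If $\Gamma(t)\le w+\delta$, then Theorem 6 and $\theta(w)\ge(1-1/p)wt$ give $2f_\mu(w)\le-\delta t$. If $\Gamma(t)>w+\delta$, then $f_\mu(w+\delta)\le0$ and the monotonicity of $\Gamma$ give
$$2f_\mu(w)\le-\int_w^{w+\delta}\beta^2\xi''(u)(w+\delta-u)\,du\le-\tfrac12\beta^2\xi''(\epsilon)\delta^2.$$
This proves the claim.

For $\kappa\in[1,2]$, let $\Lambda(\kappa)=\kappa^{-1}\log\mathbb Ee^{\kappa m\Phi(t,\sqrt tg)}$. By (4) and Itô's formula,
$$\Lambda'(1)=m\,\mathbb E\Phi(t,X_t)-m\Phi(0,0)=\tfrac12m^2K(t).$$
Adding a constant to $\Phi$ does not change $\Lambda''$, and
$$0\le m\Phi(t,\sqrt tg)-m\Phi(t,0)\le m\sqrt t\,|g|.$$
By (11), $m\sqrt t$ is bounded, so $|\Lambda''|$ is bounded by a constant $c_1$.

Now apply (10) with $n=\kappa m/2$:
$$\begin{aligned}F_N(w)-2\mathcal P(\mu)&\le\frac2m\Big[\Lambda(\kappa)-\Lambda(1)-\frac{\kappa-1}2m^2\theta(w)\Big]\\&\le\frac2m\big[(\kappa-1)m^2f_\mu(w)+c_1(\kappa-1)^2\big].\end{aligned}$$
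Take $\kappa-1$ to be a small positive constant. By (11), the right side is then at most $-c_0\beta$ for a constant $c_0>0$.

The Parisi formula gives $\mathcal P(\mu)\le\log2+\beta\liminf_NN^{-1}\mathbb E\max H_N$. Fix $\beta\ge8\log2/c_0$. For all large $N$, uniformly in $w$,
$$\mathbb E\max_{R_{1,2}=w}\big(H_N(\sigma^1)+H_N(\sigma^2)\big)\le2\,\mathbb E\max H_N-c_0N/2.$$
Gaussian concentration of both maxima, with a union bound over at most $N+1$ values of $w$, completes the proof. ∎

### 4.3. Proof of the logarithmic Sobolev inequality

We state two lemmas here and prove them in Section 4.5. For $x>0$, define
$$A=\frac{xC}{M},\qquad R_m=-\frac{C_x}{M}-2mC.$$

**Lemma 8.** *Let $\alpha$ be a step profile, $s\in[0,L]$ and $0<m\le\alpha(s)$. At time $s$, the functions $C$, $A$ and $R_m$ are nonnegative and nonincreasing on $(0,\infty)$. They are bounded uniformly in $s$. Moreover, $M(s,x)\ge\tanh(mx)$ for $x\ge0$.*

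The inequality $R_m\ge0$, and with it the monotonicity of $C$, is due to Lopatto [13, (S2)]. Our induction over the steps of the profile follows the same scheme as his.

Call a continuous even function $\eta$ a *valley* if $\{x>0:\eta(x)<c\}$ is an interval, possibly empty, for every $c$. This holds whenever $\eta'$ is a positive function times a nondecreasing function on $(0,\infty)$.

**Lemma 9.** *Let $\eta$ be a valley.*

1. *Let $w$ be positive, continuous and even. Then $S_b(w\eta)/S_bw$ is a valley, provided the integrals converge absolutely. It is nondecreasing on $(0,\infty)$ if $\eta$ is.*
2. *Let $\nu$ have a positive even density. Let $F,G$ be even $C^1$ functions such that $F'>0$ and $G'/F'$ is nonincreasing on $(0,\infty)$. Assume that $F,G,\eta\in L^2(\nu)$. If $\operatorname{Cov}_\nu(F,\eta)=0$, then $\operatorname{Cov}_\nu(G,\eta)\le0$. If $|G'/F'|\le\ell_0$, then*
$$\operatorname{Cov}_\nu(G,\eta)\le\ell_0\,|\operatorname{Cov}_\nu(F,\eta)|.$$

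Let $a>0$, and let $\varphi$ be a smooth even function whose derivatives of positive order are bounded. Let $\nu$ be the probability measure with density proportional to $e^{\varphi(x)-x^2/2a}$. Define
$$\mathcal E(\varphi,a)=\mathbb E_\nu\varphi-\log\mathbb Ee^{\varphi(\sqrt ag)},\qquad\mathcal I(\varphi,a)=a\,\mathbb E_\nu(\varphi')^2.$$
The Gaussian logarithmic Sobolev inequality is $2\mathcal E\le\mathcal I$.

If $\alpha=m$ on $[0,t)$ and $(\varphi,a)=(m\Phi(t,\cdot),t)$, then $\nu$ is the law of $X_t$ by (4). Itô's formula gives Föllmer's classical identity for the entropy, and we have
$$2\mathcal E=m^2K(t),\qquad\mathcal I=m^2t\,\Gamma(t).\tag{12}$$

Suppose that $(\varphi,a)$ depends smoothly on a parameter, and denote the derivative in this parameter by a dot. Put
$$\eta=\dot\varphi+\frac{\dot a}{2a}\,x\varphi',\qquad G=2x\varphi'-a\big(2\varphi''+(\varphi')^2\big).$$
Then
$$\dot{\mathcal E}=\operatorname{Cov}_\nu(\varphi,\eta),\qquad\dot{\mathcal I}=\operatorname{Cov}_\nu(G,\eta).\tag{13}$$
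Indeed, $\eta$ is the derivative of $\varphi(\sqrt a\,g)$ at fixed $g$. This gives the first formula, as well as
$$\dot{\mathcal I}=a\operatorname{Cov}_\nu\big((\varphi')^2,\eta\big)+2a\,\mathbb E_\nu[\varphi'\eta'].$$
Integration by parts turns the last term into $2\operatorname{Cov}_\nu(x\varphi'-a\varphi''-a(\varphi')^2,\eta)$. In the families below, all integrands grow at most exponentially, which justifies these operations.

When $\varphi=m\Phi(s,\cdot)$ as in Lemma 8,
$$G'/\varphi'=2(1+A)+2a(R_m+mC)\quad\text{is nonincreasing on }(0,\infty).\tag{14}$$

**Lemma 10.** *Fix a step profile, a time $T$ and $b\ge0$. For $0<m\le\alpha(T)$, put*
$$\varphi_m=\log S_be^{m\Phi(T,\cdot)}.$$
*Given $m_0\in(0,\alpha(T)]$ and $a_0>0$, there is a smooth positive nonincreasing function $a(m)$ on $[m_0,\alpha(T)]$ with $a(m_0)=a_0$ such that $\mathcal E(\varphi_m,a(m))$ is constant. Along this curve, $\dot{\mathcal I}\le0$.*

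**Proof.** Write $\Phi_T=\Phi(T,\cdot)$, $w=e^{m\Phi_T}$ and $\mathcal Kf=S_b(wf)/S_bw$. Then $\partial_m\varphi_m=\mathcal K\Phi_T$, which is nondecreasing on $(0,\infty)$ by Lemma 9(1). The functions $\varphi_m$ and $x\varphi_m'$ are strictly increasing there.

By (13), $\partial_m\mathcal E\ge0$ and $\partial_a\mathcal E>0$. Also, $\mathcal E\to0$ as $a\to0$. The curve therefore exists, and it is smooth by the implicit function theorem. Put $c=-\dot a/2a\ge0$.

Gaussian integration by parts gives $x\,(S_bw)'=S_b(xw'-bw'')$. Hence $x\varphi_m'=\mathcal KW$, where
$$W=mxM-b\,(mC+m^2M^2),\qquad W'=mM\,(1+A+bR_m).$$
Here $M$, $C$, $A$ and $R_m$ are evaluated at time $T$. Thus $\eta=\mathcal K(\Phi_T-cW)$, and
$$(\Phi_T-cW)'=M\,\big[1-cm(1+A+bR_m)\big].$$
The bracket is nondecreasing by Lemma 8. So $\Phi_T-cW$ is a valley, and by Lemma 9(1) so is $\eta$.

The function $\varphi_m/m$ is the solution at time $0$ for a step profile, namely a step of height $m$ and length $b$ followed by $\alpha(T+\cdot)$. Hence (14) applies to $\varphi_m$. Since $\operatorname{Cov}_\nu(\varphi_m,\eta)=\dot{\mathcal E}=0$, Lemma 9(2) gives $\dot{\mathcal I}\le0$. ∎

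**Proof of Proposition 7.** By approximation, we may assume that $\alpha$ is a step profile.

For (1), start from $(\varphi,a)=(m\Phi(t,\cdot),t)$. Apply Lemma 10 with $T=t$ and $b=0$ to raise $m$ to $\alpha(T)$. If $T<L$, let $T'$ be the next jump of $\alpha$, or $L$ if there is none. For $m=\alpha(T)$,
$$\log S_be^{m\Phi(T,\cdot)}=\log S_{b+T'-T}\,e^{m\Phi(T',\cdot)}.$$
We may therefore apply Lemma 10 again, at $T'$.

After finitely many stages we reach $T=L$ and $m=1$, where $\varphi=\log\cosh x+\text{const}$. For this final pair, $2\mathcal E=\Psi(a)$ and $\mathcal I=a\psi(a)$. The entropy has not changed, so $a=\tau$. The Fisher information has not increased, so (12) gives (1).

For (2), let $s\le t$. Lemma 8 gives $M(s,x)\ge\tanh(mx)$ for $x\ge0$. Hence $e^{m\Phi(s,x)}/\cosh(mx)$ is nondecreasing in $|x|$. By (4) and Chebyshev's association inequality,
$$\Gamma(s)\ge\mathbb E\tanh^2(mX_s)\ge\psi(m^2s).$$
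Integrating in $s$ proves (2). ∎

### 4.4. Proof of the comparison theorem

The next lemma controls the average of $\Gamma$ over the lowest step. Fix a step profile and a time $T$. For $0<m\le\alpha(T)$ and $a>0$, evaluate $\mathcal E$ and $\mathcal I$ at $(m\Phi_T,a)$, and set
$$Q(m,a)=\frac{\mathcal I}{m^2a}=\mathbb E_\nu M(T,\cdot)^2,\qquad h(m,a)=\frac{2\mathcal E}{m^2a}.$$
By (12), these are the final value and the average of $\Gamma$ on a first step of height $m$ and length $a$ that is followed by $\alpha(T+\cdot)$.

**Lemma 11.** *Along any smooth curve $a(m)$ with $\dot a\le0$ and $\dot Q\ge0$, we have $\dot h\ge0$.*

**Proof.** Let $r=2\mathcal E/\mathcal I$. Since $h=rQ$, it suffices to show that $\dot r\ge0$. At a given point, write $\dot a=-2ac$ with $c\ge0$. Both $\dot r$ and $\dot Q$ are affine functions of $c$. Moreover, $\dot Q$ is strictly decreasing in $c$, because
$$\partial_aQ=\operatorname{Cov}_\nu(M^2,x^2)/2a^2>0.$$

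Put $\varphi=m\Phi_T$. By (13), the entropy is stationary when $c$ equals
$$c_*=\frac{\operatorname{Var}_\nu\varphi}{m\operatorname{Cov}_\nu(\varphi,x\varphi')}.$$
Since $x\varphi'-\varphi$ increases on $(0,\infty)$, we have $c_*\le1/m$.

At $c=c_*$, Lemma 10 gives $\dot{\mathcal I}\le0$, and hence $\dot r\ge0$. The derivative of $\log(m^2a)$ there is $2/m-2c_*\ge0$, so also $\dot Q\le0$. Our hypothesis therefore forces $0\le c\le c_*$. It remains to prove $\dot r\ge0$ at $c=0$.

Fix $a$, and let $G_m=G/m=2xM-2aC-amM^2$. By (13),
$$k(m):=\frac{\partial_m\mathcal I}{\partial_m\mathcal E}=\frac{\operatorname{Cov}_\nu(G_m,\Phi_T)}{\operatorname{Var}_\nu\Phi_T}.$$
The measures $\nu$ form an exponential family in $m$. Differentiating gives
$$k'(m)\operatorname{Var}_\nu\Phi_T=-a\operatorname{Cov}_\nu(M^2,\Phi_T)+\operatorname{Cov}_\nu\big(-(\Phi_T-\mathbb E_\nu\Phi_T)^2,\;k\Phi_T-G_m\big).$$
The first term is negative. The function $k\Phi_T-G_m$ is a valley by (14), and it is uncorrelated with $\Phi_T$ by the definition of $k$. Lemma 9(2), with $F=\Phi_T$, shows that the second term is nonpositive.

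Thus $k$ is nonincreasing. Since $\mathcal E$ and $\mathcal I$ vanish at $m=0$ and $\partial_m\mathcal E>0$, the ratio $\mathcal I/\mathcal E$ is also nonincreasing in $m$. ∎

**Proof of Theorem 6.** By approximation, assume that $\alpha$ is a step profile. We use induction on the number of its jumps in $(0,t)$.

If there are none, take $m$ and $\tau$ as in Proposition 7. Part (2) gives $\tau\ge m^2t$, and part (1) then gives $\Gamma(t)\ge\psi(\tau)$. By part (1) and Lemma 4,
$$\frac{K(t)}{t\,\Gamma(t)}\le\frac{\Psi(\tau)}{\tau\psi(\tau)}\le1-\frac1{P(\Gamma(t))}.$$

Otherwise, let $T$ be the first jump and put $\lambda=t-T$. For $m\in[\alpha(0),\alpha(T)]$ and $a>0$, consider the profile that equals $m$ on $[0,a)$ and $\alpha(T+y)$ at time $a+y$. Its solution at time $a+y$ is $\Phi(T+y,\cdot)$. Its diffusion at time $a$ has the law $\nu$ with density proportional to $e^{m\Phi_T-x^2/2a}$.

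Let $Q_y(m,a)$ be the value of $\Gamma$ for this profile at time $a+y$. Then $Q_0=Q$, and $Q_y=\mathbb E_\nu U_y$, where
$$U_y(x)=\mathbb E\big[M(T+y,X_{T+y})^2\mid X_T=x\big]$$
is computed for the original profile.

*Step 1: a deformation that preserves the final value.* By (4) and Lemma 9(1), $U_\lambda$ is nondecreasing on $(0,\infty)$. It is not constant, because $M(T,x)^2\le U_\lambda(x)<1$ and $M(T,x)\to1$ as $x\to\infty$.

Hence $Q_\lambda$ has positive partial derivatives in $m$ and $a$. As $a\to0$, it tends to $U_\lambda(0)<\Gamma(t)$. There is therefore a smooth decreasing curve $a(m)>0$ on $[\alpha(0),\alpha(T)]$, starting at $T$, along which $Q_\lambda=\Gamma(t)$.

*Step 2: the values $Q_y$ do not decrease.* Along this curve, the derivative of the logarithm of the density of $\nu$ is a constant minus
$$\eta(x)=\frac{|\dot a|}{2a^2}\,x^2-\Phi_T(x).$$
By Lemma 8, $M(T,\cdot)$ is concave on $(0,\infty)$. So $\eta'(x)/x$ is nondecreasing, and $\eta$ is a valley.

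For the deformed diffusion, put $\eta_y(x)=\mathbb E[\eta(X_a)\mid X_{a+y}=x]$. By (4), conditioning backward across one step of height $m'$ has the form in Lemma 9(1). The weight $w$ is the density at the earlier time multiplied by $e^{-m'\Phi}$. By the Markov property, $\eta_y$ is a valley.

Let $D(y)=\dot Q_y$. Since $\Gamma'=\mathbb EC^2$,
$$D(y)=-\operatorname{Cov}(M^2,\eta_y),\qquad D'(y)=\operatorname{Cov}(-C^2,\eta_y).$$
The covariances are taken under the law of $X_{a+y}$, with $M$ and $C$ evaluated at time $T+y$. For $m'=\alpha(T+y)$,
$$\frac{(-C^2)_x}{(M^2)_x}=-\frac{C_x}M=R_{m'}+2m'C.$$
By Lemma 8, this is nonincreasing and bounded by some $\ell_0$, uniformly in $y$. Lemma 9(2) yields $D'\le\ell_0|D|$.

It follows that $e^{\ell_0y}D(y)$ is nonincreasing while $D$ is negative. If $D$ were negative somewhere, it would remain negative up to $y=\lambda$. But $D(\lambda)=0$. Hence $D\ge0$ on $[0,\lambda]$.

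*Step 3: the average does not decrease.* Since $D(0)\ge0$, Lemma 11 gives $\dot h\ge0$. For the deformed profile, the average of $\Gamma$ over $[0,a+\lambda]$ is
$$\bar\Gamma=\frac{ah+\int_0^\lambda Q_y\,dy}{a+\lambda}.$$
We have $h\le\bar\Gamma$, because $\Gamma$ increases with time. Consequently,
$$(a+\lambda)\,\frac{d\bar\Gamma}{dm}=a\dot h+\int_0^\lambda D(y)\,dy+\dot a\,(h-\bar\Gamma)\ge0.$$

At $m=\alpha(T)$, the deformed profile has one jump fewer before the observation time. Its final value is $\Gamma(t)$ and its average is at least $K(t)/t$. The induction hypothesis completes the proof. ∎

### 4.5. Proofs of the auxiliary lemmas

**Proof of Lemma 8.** The facts in Section 3 give $M\ge c\min(x,1)$ for some $c>0$, uniformly in $s$. Also, $C_x$ is odd, and $C_x$ and $C_{xx}$ are bounded. Hence $R_m$ and $C/M-1/x$ are bounded on $[0,L]\times(0,\infty)$.

At $s=L$ we have $C=\cosh^{-2}x$, $A=2x/\sinh2x$ and $R_1=0$. These have the required signs and monotonicity. The properties persist when $m$ is lowered, since
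$$R_m=R_{m'}+2(m'-m)C.$$
It therefore suffices to propagate them backward across an interval $[s_0,s_1)$ on which $\alpha=m$.

Write $R=R_m$. On this interval,
$$M_s+\tfrac12M_{xx}+mMM_x=0,\quad\text{that is,}\quad M_s=\tfrac12MR.$$
Let $\mathcal Dv=v_s+\frac12v_{xx}+m(Mv)_x$ be the linearized operator. Then
$$\mathcal DM_s=\mathcal DC=0,\qquad\mathcal DM=mMC,\qquad\mathcal D(xC)=C_x+mMC.$$
In particular, $\mathcal D(M+xC)=-MR$. For any smooth $v$ we have $\mathcal D(Mv)=M\mathcal Nv$, where
$$\mathcal Nv=v_s+\tfrac12v_{xx}+\Big(\frac CM+mM\Big)v_x+mCv.$$
Thus
$$\mathcal NR=0,\qquad\mathcal N(1+A)=-R.$$

Let $Y$ be the diffusion with drift $C/M+mM$ and unit variance, started from $x>0$ at time $s$. Its drift is $1/x$ plus a bounded function. By Girsanov's theorem, its law is equivalent to that of a three-dimensional Bessel process, so it stays in $(0,\infty)$. The drift is locally Lipschitz, so solutions driven by the same Brownian motion are ordered by their starting points.

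Put $Z_r=\exp\int_s^rmC(r',Y_{r'})\,dr'$. Since $R$ is bounded, Itô's formula gives
$$R(s,x)=\mathbb E\big[Z_{s_1}R(s_1,Y_{s_1})\big].$$
Hence $R\ge0$ on the whole interval. It follows that $C_x=-M(R+2mC)\le0$. So $Z_r$ is nonincreasing in the starting point $x$, and the same formula shows that $R(s,\cdot)$ is nonincreasing.

Since $M$ is now known to be concave on $(0,\infty)$, we have $0\le A\le1$. Itô's formula gives
$$1+A(s,x)=\mathbb E\Big[Z_{s_1}\big(1+A(s_1,Y_{s_1})\big)+\int_s^{s_1}Z_rR(r,Y_r)\,dr\Big].$$
Every factor on the right is nonnegative and nonincreasing in $x$. Hence $A(s,\cdot)$ is nonincreasing.

Finally, $(C+mM^2)_x=-MR_m\le0$, and $M\to1$ as $x\to\infty$. Thus $C\ge m(1-M^2)$. Integrating from $0$ gives $M\ge\tanh(mx)$. ∎

**Proof of Lemma 9.** (1) The case $b=0$ is trivial. For $b>0$, the kernel of $S_b$ on even functions is $\cosh(xy/b)$, up to positive factors depending on one variable each. This kernel is totally positive on $(0,\infty)^2$, being a positive combination of the kernels $x^{2n}y^{2n}$.

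We use the variation diminishing theorem [12, Chapter 5, Theorem 3.1]. A totally positive kernel does not increase the number of sign changes of a function, and it preserves the order of the signs when their number is unchanged.

A function $\eta$ is a valley exactly when each $\eta-c$ has at most two sign changes on $(0,\infty)$, in the order $+,-,+$ if there are two. It is nondecreasing exactly when each $\eta-c$ has at most one sign change, from $-$ to $+$. Applying the theorem to $w(\eta-c)$ proves (1).

(2) Let $I=\{x>0:\eta(x)<\mathbb E_\nu\eta\}$. If $I$ is empty, then $\eta$ is constant and there is nothing to prove. Otherwise $I$ is an interval with endpoints $x_1<x_2\le\infty$.

Regard $G$ as a concave function of $F$. If $x_2<\infty$, let $\ell F+k$ be its chord over $I$. If $x_2=\infty$ and $G'/F'$ is bounded, let $\ell F+k$ be the line through the point at $x_1$ with slope $\ell=\inf G'/F'$. In both cases,
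$$(G-\ell F-k)(\eta-\mathbb E_\nu\eta)\le0\quad\text{everywhere}.$$
Hence $\operatorname{Cov}_\nu(G,\eta)\le\ell\operatorname{Cov}_\nu(F,\eta)$, with $|\ell|\le\sup|G'/F'|$. This proves the second assertion, and the first when $x_2<\infty$.

If $x_2=\infty$, then $(F-F(x_1))(\eta-\mathbb E_\nu\eta)\le0$, strictly on $I$. So $\operatorname{Cov}_\nu(F,\eta)<0$, and this case does not arise in the first assertion. ∎

**Proof of Lemma 4.** The identity follows from (2). Let $J(x)=\int_0^x\cosh^{-3}y\,dy$. By (5) and an integration by parts of the kind used in [18, Section 3.1],
$$\frac{\tau\psi'(\tau)}{\psi(\tau)}=\frac{\int_0^\infty xJ(x)\,e^{-x^2/2\tau}\,dx}{\int_0^\infty\sinh x\tanh x\;e^{-x^2/2\tau}\,dx}.$$
This is the mean of
$$\frac{x}{\sinh x}\cdot\frac{J(x)}{\tanh x}$$
under a density that increases with $\tau$ in likelihood ratio order. The first factor is strictly decreasing. So is the second, which is the average of $1/\cosh$ over $[0,x]$ with weight $\cosh^{-2}$. Hence $\tau\psi'(\tau)/\psi(\tau)$ is strictly decreasing.

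For $0<z<1$, it follows that $\psi(z\tau)/\psi(\tau)$ increases strictly in $\tau$. Its limits are $z$ and $1$, since $\psi'(0)=1$ and $\psi(\infty)=1$. Integrating over $z$ shows that $\Psi(\tau)/(\tau\psi(\tau))$ increases strictly from $1/2$ to $1$. ∎

**Proof of Lemma 5.** Put $j=p-2$ and $V=\Xi''$. Taylor's formula gives
$$\frac{\Xi(u)}{u^p}=\int_0^1(1-z)\,z^j\,\frac{V(zu)}{(zu)^j}\,dz.$$
It therefore suffices to show that $V(u)/u^j$ is strictly convex.

At $u=\psi(\tau)$ we have $V=1/\psi'$. Set
$$y=-\frac{\psi\psi''}{(\psi')^2},\qquad\rho=\frac{\psi'\psi'''}{(\psi'')^2}.$$
Then $uV'/V=y$ and $u^2V''/V=(3-\rho)y^2$. So $(V/u^j)''$ has the sign of
$$(y-j)^2+j-(\rho-2)y^2.\tag{15}$$

Let $\langle\cdot\rangle$ denote the mean under the density proportional to $\cosh^{-3}x\;e^{-x^2/2\tau}$. Put $w=\langle\tanh^2x\rangle$ and $w_2=\langle\tanh^4x\rangle$. Differentiating (5) gives
$$-\psi''/\psi'=2-6w,\qquad\psi'''/\psi'=10-84w+90w_2.$$
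Integration by parts gives
$$1-4w=\tau^{-1}\langle x\tanh x\rangle,\qquad3w-6w_2=\tau^{-1}\langle x\tanh^3x\rangle.$$
In particular, $0<w<1/4$, so $\psi''<0$ and $y>0$.

Both $x/\tanh x$ and $\tanh^2x$ increase with $|x|$. Chebyshev's inequality with the additional weight $\tanh^2x$ therefore yields $w(3w-6w_2)\ge w_2(1-4w)$. That is, $w_2\le3w^2/(1+2w)$. Consequently,
$$\rho\le\frac{5-17w}{2(1+2w)(1-3w)}<\frac52 .$$

If $w\ge1/10$, then $24w^2-13w+1\le0$, which says that the middle expression is at most $2$. So (15) is positive.

Suppose that $w<1/10$, so that $-\psi''/\psi'>7/5$. By (5), $\sqrt\tau\,e^{\tau/2}\psi'(\tau)$ is increasing. Hence $-\psi''/\psi'\le(1+\tau)/2\tau$, and so $\tau<5/9$. Integrating the bound $-\psi''/\psi'\le2$, as in [18], gives $\psi/\psi'\le(e^{2\tau}-1)/2$. Therefore
$$y\le\frac{(1+\tau)(e^{2\tau}-1)}{4\tau}\le\frac7{10}\big(e^{10/9}-1\big)<2.$$
Since $\rho<5/2$, the expression (15) exceeds $(y-j)^2+j-y^2/2$. This equals $y^2/2$ for $j=0$ and $(y-2)^2/2$ for $j=1$. For $j\ge2$ it is positive because $y<2$. ∎

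## References

[1] G. Aishwarya and L. Rotem. New Brunn–Minkowski and functional inequalities via convexity of entropy. arXiv:2311.05446.

[2] P. M. Aronow and P. Lopatto. Replica symmetry breaking at arbitrary depth. arXiv:2609.05317.

[3] P. M. Aronow and P. Lopatto. Overlap structure of mixed even $p$-spin models. arXiv:2609.17442.

[4] A. Auffinger and W.-K. Chen. On properties of Parisi measures. *Probab. Theory Related Fields* 161, 2015.

[5] A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.* 335, 2015.

[6] W.-K. Chen. Variational representations for the Parisi functional and the two-dimensional Guerra–Talagrand bound. *Ann. Probab.* 45, 2017.

[7] W.-K. Chen. Phase transition in the spiked random tensor with Rademacher prior. *Ann. Statist.* 47, 2019.

[8] W.-K. Chen, D. Gamarnik, D. Panchenko and M. Rahman. Suboptimality of local algorithms for a class of max-cut problems. *Ann. Probab.* 47, 2019.

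[9] M. Fathi, E. Indrei and M. Ledoux. Quantitative logarithmic Sobolev inequalities and stability estimates. arXiv:1410.6922.

[10] D. Gamarnik, A. Jagannath and E. C. Kızıldağ. Shattering in the Ising pure $p$-spin model. arXiv:2307.07461.

[11] E. Gardner. Spin glasses with $p$-spin interactions. *Nuclear Phys. B* 257, 1985.

[12] S. Karlin. *Total Positivity, Vol. I.* Stanford University Press, 1968.

[13] P. Lopatto. Full replica symmetry breaking in the Sherrington–Kirkpatrick model. arXiv:2607.11756.

[14] D. Panchenko. The Parisi formula for mixed $p$-spin models. *Ann. Probab.* 42, 2014.

[15] M. Talagrand. The Parisi formula. *Ann. of Math.* 163, 2006.

[16] M. Talagrand. *Mean Field Models for Spin Glasses, Vol. II.* Springer, 2011.

[17] Y. Zhou. On the Gardner transition in the Ising pure $p$-spin glass. arXiv:2408.14630.

[18] Y. Zhou. On the Gardner transition in the Ising pure $p$-spin glass II. arXiv:2608.06523.
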